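\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\setA}{\mathscr{A}}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for the linear relaxation scheme
for the joint spectral radius of irreducible matrix sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozyakin proved that, for a finite irreducible set of real matrices and
relaxation parameters separated from $0$ and $1$, the linear relaxation
procedure converges to a Barabanov norm and gives monotone lower and
upper bounds tending to the joint spectral radius. We derive this
theorem from an elementary inequality for three real numbers. The same
argument shows that the error of the bounds after $n$ steps is
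$O(n^{-1/2})$.

\medskip\noindent
\textbf{AMS Subject Classification:} 15A18; 15A60; 47J26; 65F15
\end{abstract}

\section{Introduction}\label{S-intro}

Consider finitely many real $m\times m$ matrices, not all zero, forming
a set $\setA=\{A_1,\ldots,A_r\}$. The fastest exponential growth of
their products is measured by the \emph{joint spectral radius} \cite{RS}
\[
\rho=\rho(\setA)=\limsup_{n\to\infty}\ \max_{i_1,\ldots,i_n}
\|A_{i_n}\cdots A_{i_1}\|^{1/n}.
\]
We assume throughout that $\setA$ is \emph{irreducible}: the only
subspaces invariant under every $A_i$ are $\{0\}$ and $\R^m$.

Norms in $\R^m$ will be written as functions and compared pointwise.
For a norm $p$ put
\[
Tp(x)=\max_i p(A_ix).
\]
The common kernel of the $A_i$ is a proper invariant subspace and hence
is trivial, so $Tp$ is again a norm. The operator $T$ preserves
inequalities and commutes with multiplication by positive constants.
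We need one classical fact about the joint spectral radius
\cite{Bar,Wirth}.

\begin{theorem}[N.E.~Barabanov]\label{T-bar}
For a finite irreducible set $\setA$ there exists a norm $\nu$ in $\R^m$
such that $T\nu=\rho(\setA)\,\nu$.
\end{theorem}

Such a norm is called a \emph{Barabanov norm}. To compute one when
$\rho$ is unknown, Kozyakin proposed a max-relaxation procedure
\cite{KozMR,KozNotes} and a linear relaxation procedure \cite{Koz}. We
are concerned with the latter. Its convergence proof in \cite{Koz} also
starts from Theorem~\ref{T-bar}, and the difficult step is to show that
the computed lower and upper bounds for $\rho$ have the same limit. For
this a second sequence of norms is extracted from the first by
compactness. The sets on which these norms realize the two bounds are
shown to be nested, and two infinite products attached to points of
their intersections lead to a contradiction. The rate of convergence of
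the bounds is left there as an open question.

Another route goes through the Krasnosel'skii--Mann iteration for
nonexpansive maps, which Gaubert and Stott \cite{GS} applied to a
related finite-dimensional scheme for nonnegative matrices. After the
rescaling of Section~\ref{S-rescale}, the difficult step can be deduced
from Ishikawa's theorem \cite{Ish}. That theorem is itself proved by
contradiction, by expanding the iteration over a long block of steps
with exponentially growing weights. A rate $O(n^{-1/2})$, with a better
constant than ours, can be deduced in the same way from the bound
conjectured by Baillon and Bruck \cite{BB} and proved by Cominetti, Soto
and Vaisman \cite{CSV} with random walks and special functions.
Convergence theorems for the iterates of a single order-preserving map,
based on the study of limit points, are given by Lins \cite{Lins} and by
Li and M\"unch \cite{LM}.

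The proof below uses none of these convergence results. The difficult
step becomes a direct induction from $n$ to $n+1$, which needs only the
convexity of the square and gives an explicit error bound. Two old ideas
lie behind it. One is the identity for the square of a convex
combination, familiar from the theory of averaged iterations in Hilbert
space (see \cite[Proposition~11]{CSV}); here it is applied point by
point. The other is Bernstein's device, in parabolic equations, of
bounding the square of a solution together with time multiplied by the
square of its gradient. We have not seen the resulting
Lemmas~\ref{L-three} and~\ref{L-res} elsewhere. The remaining steps
(comparison with a Barabanov norm, monotonicity of the bounds, and the
final compactness argument) are shortened forms of arguments in
\cite{Koz} and are proved in full.

Section~\ref{S-scheme} recalls the procedure and states the convergence
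theorem, and Section~\ref{S-proof} proves it. Two examples in
Section~\ref{S-rem} show the limits of the result.

\section{The linear relaxation scheme}\label{S-scheme}

Fix a norm $p_0$ in $\R^m$, a vector $e$ with $p_0(e)=1$, and numbers
$0<\lambda^-\le\lambda^+<1$. The \emph{LR-procedure} of \cite{Koz}
repeats the following two steps for $n=0,1,\ldots$

\medskip
LR$_1$: \emph{from the norm $p_n$ find}
\[
\rho_n^-=\min_{x\ne0}\frac{Tp_n(x)}{p_n(x)},\qquad
\rho_n^+=\max_{x\ne0}\frac{Tp_n(x)}{p_n(x)},\qquad
\gamma_n=Tp_n(e);
\]

LR$_2$: \emph{take any $\lambda_n\in[\lambda^-,\lambda^+]$ and set}
\begin{equation}\label{E-LR}
p_{n+1}=\lambda_np_n+(1-\lambda_n)\gamma_n^{-1}Tp_n.
\end{equation}

By induction every $p_n$ is a norm with $p_n(e)=1$, and therefore
$0<\rho_n^-\le\gamma_n\le\rho_n^+$. By Theorem~\ref{T-bar} and the
equivalence of norms we can fix a Barabanov norm $\nu$ and a constant
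$C\ge1$ such that
\begin{equation}\label{E-C}
C^{-1}\nu\le p_0\le\nu .
\end{equation}

Apart from the estimate (\ref{E-rate}), the next theorem is the main
result of \cite{Koz}.

\begin{theorem}\label{T-main}
Let $\setA$ be a finite irreducible set of real matrices, not all zero.
For any $p_0$ and $e$ as above and any choice of
$\lambda_n\in[\lambda^-,\lambda^+]\subset(0,1)$, the following
assertions hold.

\smallskip
{\rm A1:} $\rho_n^-\le\rho_{n+1}^-\le\rho\le\rho_{n+1}^+\le\rho_n^+$
for all $n\ge0$.

\smallskip
{\rm A2:} Both sequences $\{\rho_n^\pm\}$ tend to $\rho$. With $C$ as
in {\rm(\ref{E-C})},
\begin{equation}\label{E-rate}
|\rho_n^\pm-\rho|\le\rho\,\sqrt{\frac{2C^3}{\lambda^-(1-\lambda^+)\,n}},
\qquad n\ge1.
\end{equation}

{\rm A3:} The norms $p_n$ converge to a Barabanov norm, uniformly on
bounded sets.
\end{theorem}

\begin{remark}
In \cite{Koz} a variant is mentioned in which $\gamma_n$ is any number
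in $[\rho_n^-,\rho_n^+]$ and the right-hand side of (\ref{E-LR}) is
divided by its value at $e$. The proof below covers it without change.
\end{remark}

\begin{remark}
The numbers $\lambda^\pm$ enter only through the last inequality in
(\ref{E-sn}). The proof therefore works for any $\lambda_n\in[0,1]$ with
$\sum_n\lambda_n(1-\lambda_n)=\infty$. The denominator in (\ref{E-rate})
is then replaced by $\sum_{k<n}\lambda_k(1-\lambda_k)$, for those $n$
for which this sum is positive.
\end{remark}

\section{Proof of the convergence theorem}\label{S-proof}

Since $T\nu=\rho\nu$ is a norm, $\rho>0$. Dividing all the matrices by
$\rho$ divides $\rho_n^\pm$ and $\gamma_n$ by $\rho$ and does not change
the norms $p_n$. So we assume that $\rho=1$. Then $T\nu=\nu$, and each
$A_i$ maps the ball $B=\{x:\nu(x)\le1\}$ into itself.

\subsection{Rescaling of the norms}\label{S-rescale}

We rescale (\ref{E-LR}) so that its two coefficients add up to one. Put
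$q_0=p_0$ and
\begin{equation}\label{E-q}
q_{n+1}=(1-t_n)q_n+t_nTq_n,\qquad
t_n=\frac{1-\lambda_n}{\lambda_n\gamma_n+1-\lambda_n}.
\end{equation}
By induction $q_n$ is a positive multiple of $p_n$. Thus
$p_n=q_n/q_n(e)$, and $\rho_n^-$, $\rho_n^+$ are the minimum and the
maximum of $Tq_n/q_n$.

Let $h$ be a norm with $Th=h$, and let $\alpha,\beta>0$. If $q_n$ lies
between $\alpha h$ and $\beta h$, then so does $Tq_n$, and by
(\ref{E-q}) so does $q_{n+1}$. Hence
\begin{equation}\label{E-trap}
\alpha h\le q_N\le\beta h\quad\Longrightarrow\quad
\alpha h\le q_n\le\beta h\quad\text{for all }n\ge N.
\end{equation}
In particular, by (\ref{E-C}), all $q_n$ and $Tq_n$ lie between
$C^{-1}\nu$ and $\nu$. Their values on $B$ therefore belong to $[0,1]$,
and $\gamma_n\in[\rho_n^-,\rho_n^+]\subseteq[C^{-1},C]$. Since
$\lambda_k\gamma_k+1-\lambda_k\le\max\{1,\gamma_k\}$, it follows that
\begin{equation}\label{E-sn}
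s_n:=\sum_{k<n}t_k(1-t_k)
\ge\sum_{k<n}\frac{\lambda_k(1-\lambda_k)\gamma_k}{\max\{1,\gamma_k\}^2}
\ge\frac1C\sum_{k<n}\lambda_k(1-\lambda_k)
\ge\frac{\lambda^-(1-\lambda^+)}{C}\,n .
\end{equation}

\subsection{Estimate of $Tq_n-q_n$}

Write $a_+=\max\{a,0\}$, and for $s\ge0$ define
\[
E_s(u,v)=(1-u)^2+v^2+s\,(v-u)_+^2 .
\]
On $[0,1]^2$ this function is nonincreasing in its first argument and
nondecreasing in its second.

\begin{lemma}\label{L-three}
Let $u,v,w,t\in[0,1]$, $u'=(1-t)u+tv$ and $v'=(1-t)v+tw$. Then
\[
E_{s+t(1-t)}(u',v')\le(1-t)E_s(u,v)+tE_s(v,w).
\]
\end{lemma}

\begin{proof}
Add the four relations
\begin{align*}
(1-u')^2&=(1-t)(1-u)^2+t(1-v)^2-t(1-t)(v-u)^2,\\
(v')^2&=(1-t)v^2+tw^2-t(1-t)(w-v)^2,\\
s(v'-u')_+^2&\le(1-t)s(v-u)_+^2+ts(w-v)_+^2,\\
t(1-t)(v'-u')_+^2&\le t(1-t)\bigl((v-u)^2+(w-v)^2\bigr).
\end{align*}
The first two are identities. The last two hold because
$v'-u'=(1-t)(v-u)+t(w-v)$ and the function $a\mapsto a_+^2$ is convex.
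\end{proof}

\begin{lemma}\label{L-res}
$|Tq_n-q_n|\le\sqrt{2/s_n}\;\nu$ for all $n\ge1$.
\end{lemma}

\begin{proof}
By homogeneity it is enough to prove that, for all $x\in B$,
\begin{equation}\label{E-inv}
E_{s_n}\bigl(q_n(x),Tq_n(x)\bigr)\le2,\qquad
E_{s_n}\bigl(Tq_n(x),q_n(x)\bigr)\le2 .
\end{equation}
For $n=0$ this holds because $s_0=0$. Assume it for some $n$, fix
$x\in B$, and put $t=t_n$, $u=q_n(x)$, $v=Tq_n(x)$. For a point
$y\in\{A_1x,\ldots,A_rx\}\subseteq B$, to be chosen, put $w=Tq_n(y)$ and
define $u',v'$ as in Lemma~\ref{L-three}. Then $q_{n+1}(x)=u'$.

For the first inequality choose $y$ with $q_{n+1}(y)=Tq_{n+1}(x)$. From
$q_n(y)\le v$ we get both $Tq_{n+1}(x)=(1-t)q_n(y)+tw\le v'$ and
$E_{s_n}(v,w)\le E_{s_n}(q_n(y),w)\le2$. Also $E_{s_n}(u,v)\le2$. By
Lemma~\ref{L-three},
\[
E_{s_{n+1}}\bigl(q_{n+1}(x),Tq_{n+1}(x)\bigr)\le E_{s_{n+1}}(u',v')\le2 .
\]

For the second choose $y$ with $q_n(y)=v$. Then
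$Tq_{n+1}(x)\ge q_{n+1}(y)=v'$, and the induction hypothesis at $y$ and
at $x$ gives $E_{s_n}(w,v)\le2$ and $E_{s_n}(v,u)\le2$. By
Lemma~\ref{L-three} with $(w,v,u,1-t)$ in place of $(u,v,w,t)$,
\[
E_{s_{n+1}}\bigl(Tq_{n+1}(x),q_{n+1}(x)\bigr)\le E_{s_{n+1}}(v',u')\le2 .
\qedhere
\]
\end{proof}

\subsection{Convergence of the bounds $\rho_n^\pm$}

Since $\nu\le Cq_n$, Lemma~\ref{L-res} gives
$|\rho_n^\pm-1|\le C\sqrt{2/s_n}$. Together with (\ref{E-sn}) this
proves A2.

Next let $\beta=\rho_n^+$. Then $Tq_n\le\beta q_n$, so
$q_{n+1}\le(1-t_n+t_n\beta)q_n$. Applying $T$ we obtain
\[
Tq_{n+1}\le(1-t_n)Tq_n+t_n\beta\,Tq_n
\le(1-t_n)\beta q_n+t_n\beta\,Tq_n=\beta q_{n+1}.
\]
Thus $\rho_{n+1}^+\le\rho_n^+$. For $\beta=\rho_n^-$ all these
inequalities are reversed, and $\rho_{n+1}^-\ge\rho_n^-$. As both
monotone sequences tend to $\rho$, A1 follows.

\subsection{Convergence of the norms $p_n$}

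We have $q_n\le\nu$ and hence $|q_n(x)-q_n(y)|\le\nu(x-y)$. By the
Arzel\`a--Ascoli theorem and homogeneity, a subsequence of $\{q_n\}$
converges uniformly on bounded sets. Its limit $h$ is a norm because
$h\ge C^{-1}\nu$, and $Th=h$ by Lemma~\ref{L-res} and (\ref{E-sn}).

For every $\varepsilon\in(0,1)$ some member $q_N$ of this subsequence
lies between $(1-\varepsilon)h$ and $(1+\varepsilon)h$. By
(\ref{E-trap}) so do all $q_n$ with $n\ge N$. Hence $q_n\to h$, and
$p_n=q_n/q_n(e)$ converges to the Barabanov norm $h/h(e)$, uniformly on
bounded sets. This proves A3 and completes the proof of
Theorem~\ref{T-main}. \qed

\section{Examples and final remarks}\label{S-rem}

In both examples $\setA$ consists of one rotation of the plane through
an angle $\theta\in(0,\pi/2]$. This set is irreducible, $\rho=1$, and
the Euclidean norm $|x|$ is a Barabanov norm. Let $\varphi$ be the polar
angle of $x$, and take
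\[
p_0(x)=|x|\,f(\varphi),\qquad f(\varphi)=1+\tfrac13\cos2\varphi .
\]
This is a norm, since $f$ is positive and $\pi$-periodic and
$f+f''\ge0$. Let $e$ be the unit vector with $\varphi=\pi/4$. Condition
(\ref{E-C}) holds with $\nu(x)=\frac43|x|$ and $C=2$. On the unit circle
(\ref{E-q}) gives
\[
q_n=1+\tfrac13\operatorname{Re}\bigl(c_n\exp(2\mathrm{i}\varphi)\bigr),
\qquad
c_n=\prod_{k<n}\bigl(1-t_k+t_k\exp(2\mathrm{i}\theta)\bigr).
\]

\begin{example}
Every factor of $c_n$ has modulus between $\cos\theta$ and $1$. On the
unit circle $q_n\le\frac43$, and $Tq_n-q_n$ takes both values
$\pm\frac23|c_n|\sin\theta$. Hence
$|\rho_n^\pm-1|\ge\frac12\sin\theta\cos^n\theta$. Given $n\ge1$, choose
$\theta$ with $\sin^2\theta=1/(n+1)$. Then
$\cos^n\theta=(1+1/n)^{-n/2}>\frac12$, so
\[
|\rho_n^\pm-1|>\frac1{4\sqrt{n+1}} .
\]
Thus the order $n^{-1/2}$ cannot be improved in a bound for the relative
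error that depends only on $n$, $C$ and $\lambda^\pm$. The rotation here
depends on $n$, so faster convergence for a fixed matrix set is not
excluded.
\end{example}

\begin{example}
Take $\theta=\pi/2$ and $\lambda_n\equiv0$. Then $t_n\equiv1$ and
$c_n=(-1)^n$, so the sequence $p_n=q_n$ alternates between two different
norms. Without relaxation the procedure can therefore fail to converge,
as was observed numerically in \cite{Koz}.
\end{example}

The estimate (\ref{E-rate}) concerns the bounds $\rho_n^\pm$ in exact
arithmetic, and its constant depends on the distance from $p_0$ to a
Barabanov norm. The convergence of the norms was obtained by
compactness, and the proof gives no rate for it.

\end{document}
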